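# Conflict Resolution for ML Accuracy: Short Proofs of Hardness and Termination, and Counterexamples to Guaranteed Improvement

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the guarantees of CR4ML, the data cleaning framework of Fan et al. Their main theorem asserts that, given a conflict resolution (CR) method that is right with probability $\alpha>1/2$, CR4ML terminates with a strictly more accurate classifier. We show that this statement is false, even for logistic regression and $\alpha=1$, so it has no proof at full strength. We then give short proofs of what can be kept. If each repair attempt succeeds with conditional probability at least $\alpha>0$ and repaired values stay fixed, CR4ML terminates almost surely. A variant with a more patient stopping rule improves accuracy with high probability, provided also that correct values are never damaged, errors keep being selected, and error-free data beats dirty data. Finally, one short reduction proves both NP-hardness theorems of Fan et al. in full.**

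## I. Introduction

*Conflict resolution* (CR) replaces inconsistent values in a dataset $\mathcal D$ with values believed to be correct. When $\mathcal D$ is used to train a classifier $\mathcal M$, one wants the repairs that raise the test accuracy $\mathsf{acc}(\mathcal M,\mathcal D)$.

Fan et al. [1] prove that choosing the best attributes or tuples to repair is NP-hard [1, Thms. 1, 2]. They propose an iterative framework, CR4ML, and state two guarantees for any CR method that is right with probability $\alpha\in(1/2,1]$.

- *The main claim* [1, Thm. 3]: (a) CR4ML terminates with a cleaned dataset $\mathcal D_{\mathsf{clean}}$, and (b) $\mathsf{acc}(\mathcal M,\mathcal D_{\mathsf{clean}})>\mathsf{acc}(\mathcal M,\mathcal D)$.
- *The 63% claim* [1, Thm. 4]: the expected final accuracy is at least 63% of the optimum.

| tid | $A_0$ | $A_1$ | $A_2$ | label |
|---|---|---|---|---|
| $t_0$ | −1 | 0 | 0 | −1 |
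| $t_1$ | 0 | **−1** | 0 | +1 |
| $t_2$ | 0 | 0 | **−1** | +1 |

TABLE I: A diagonal table

**Example 1:** The bold values in Table I should be $+1$. Train logistic regression on this table and test it on the corrected table. After zero, one and two repairs the accuracy is $1/4$, $2/3$ and $1$, so every repair helps. However, CR4ML stops after the first round that changes nothing. Suppose that each attempt succeeds independently with probability $0.6$ and otherwise leaves the value alone. Then with probability at least $0.16$, CR4ML returns the table untouched. □

Can a better algorithm rescue the main claim? Which parts of it are true, and how little is needed to prove them?

**Contributions & Organization.** Our answers use one family of tables, defined in Section II.

*(1) Intractability (Section III).* We prove both NP-hardness theorems of [1] at once, with a fixed learner, a fixed CR rule and two validation tuples.

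*(2) Counterexamples (Section IV-A).* No procedure that is blind to the test set satisfies part (b) of the main claim, or the 63% claim, on all instances. For $\alpha<1$, CR4ML violates (b) even when every repair helps.

*(3) Guarantees (Section IV-B).* We prove almost-sure termination for every $\alpha>0$, under a formal version of the assumptions that [1] makes about CR. For (b) we necessarily fall short of the original statement. We prove a high-probability version, with a modified stopping rule and extra hypotheses.

Sections V and VI cover earlier work and open questions. Complete proofs are in the Appendix.

**Novelty.** The two reductions in [1] each build a custom ensemble of decision trees from a formula. Ours needs one gradient and two inner products. The convergence argument in [1] combines an error-rate recurrence with the theory of stochastic gradient descent (SGD). Our termination proof only counts how often a value can switch between right and wrong. The sole external result we use is the NP-hardness of PARTITION (and of 3SAT, in a remark).

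## II. The Framework and Diagonal Tables

**Accuracy.** As in [1], $\mathsf{acc}(\mathcal M,\mathcal D)$ is the macro-averaged $F_1$ score, on a clean test set, of $\mathcal M$ trained on $\mathcal D$. A class has score $2\mathrm{TP}/(2\mathrm{TP}+\mathrm{FP}+\mathrm{FN})$, taken to be $0$ when $\mathrm{TP}=0$. On one positive and one negative tuple, the accuracy is therefore

$$1 \text{ if both are right},\qquad \tfrac13 \text{ if both get the same label},\qquad 0 \text{ if both are wrong}. \tag{1}$$

**The framework.** CR4ML [1, Fig. 8] sets $\mathcal D_0=\mathcal D$ and performs these steps in round $k=0,1,\dots$

1. The *creator* trains an assistant model $\hat{\mathcal M}$ on $\mathcal D_k$, and trains $\mathcal M$ on the tuples it has judged clean.
2. The *critic* samples a validation set $\mathcal C_k\subseteq\mathcal D_k$. It then selects attributes (algorithm AlgIA) and tuples (algorithm AlgIT).
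3. The cells of the selected attributes and tuples are *submitted* to the CR method, which yields $\mathcal D_{k+1}$. Other cells do not change.
4. If $\mathcal D_{k+1}=\mathcal D_k$, the round is *idle*. CR4ML then sets $\mathcal D_{\mathsf{clean}}=\mathcal D_k$, trains $\mathcal M$ on it, and stops.

**Accurate CR.** A cell is *erroneous* if it differs from the ground truth $\mathcal D^*$, and *correct* otherwise. We call a CR method *$\alpha$-accurate* if it satisfies the following formal version of (F1) in [1, App. H].

- **(H1)** Each attempt on an erroneous cell restores it with probability at least $\alpha$, conditionally on everything before that attempt.
- **(H2)** A cell that has been restored never changes again.

**Diagonal tables.** A tuple is a pair $(x,y)$ with attribute vector $x\in\mathbb Q^{n+1}$ and label $y=\pm1$. Let $e_0,\dots,e_n$ be the unit vectors, corresponding to attributes $A_0,\dots,A_n$. For $z\in\{\pm1\}^{n+1}$ with $z_0=1$, the table $\mathcal B(z)$ consists of

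$$t_0=(-e_0,-1),\qquad t_i=(z_ie_i,+1)\quad(1\le i\le n).$$

The dirty table is $\mathcal B^-=\mathcal B(1,-1,\dots,-1)$, and its ground truth is $\mathcal B^+=\mathcal B(1,\dots,1)$.

The CR method $\mathcal A_\alpha$ enforces the rule "a positive tuple has no negative value". It negates each submitted violating value independently with probability $\alpha$, and does nothing else. It is $\alpha$-accurate on these tables. For $i\ge1$, applying $\mathcal A_1$ to attribute $A_i$ or to tuple $t_i$ has the same effect: it sets $z_i=1$.

Let LR denote logistic regression without intercept. It predicts $\operatorname{sign}(w\cdot x)$ and is trained from $w=0$ by gradient steps of positive size on the loss $\ln(1+\exp(-y\,w\cdot x))$. Steps are full-batch unless stated otherwise.

**Lemma 1:** *Train* LR *on $\mathcal B(z)$.*

*(a) After one or more full-batch steps, $w=cz$ for some $c>0$.*

*(b) After any steps on positively weighted batches that together use every tuple, $\operatorname{sign}(w_i)=z_i$ for all $i$.* □

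**Proof:** The loss of $t_i$ is $\ln(1+\exp(-z_iw_i))$. Its negative gradient is $z_ie_i/(1+\exp(z_iw_i))$, a positive multiple of $z_ie_i$. This gives (b). At $w=cz$ these vectors sum to $z/(1+\exp c)$, so (a) follows by induction from $c=0$. □

## III. Intractability of Identifying Influential Data

**Problem.** The decision problems IA and IT of [1] are as follows.

- *Input:* A training set, a validation set, a model, a CR method and a bound $\delta$.
- *Question:* Is there a set of attributes (IA), or of tuples (IT), whose cleaning in the training set raises validation accuracy by at least $\delta$?

**Theorem 1:** IA *and* IT *are NP-hard, even with model* LR*, CR method $\mathcal A_1$, two validation tuples and $\delta=2/3$.* □

**Proof sketch:** Cleaning $\mathcal B^-$ amounts to choosing signs $z$, which LR then learns. Two validation tuples test whether these signs solve a PARTITION instance (Appendix A). □

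*Remark about Theorem 1.* One gradient step suffices, so training and testing take polynomial time, as in [1]. The only accuracies in the reduction are $1/3$ and $1$. It is thus NP-hard even to decide whether any improvement is possible.

## IV. Performance Guarantees and Their Limits

### A. Counterexamples

The first obstacle does not depend on how CR4ML is implemented.

**Theorem 2:** *Consider any randomized procedure that returns a classifier without access to the test set. Give it* LR*, the perfect method $\mathcal A_1$, and $\mathcal D=\mathcal B^-$ with $n=2$. There is a test set on which:*

*(a) $\mathsf{acc}(\mathrm{LR},\mathcal D)=1/3$, and cleaning one suitable tuple gives accuracy $1$; but*

*(b) the returned classifier has expected accuracy at most $1/2$, and exceeds $1/3$ with probability at most $1/2$.* □

**Proof sketch:** Two test sets call for different repairs, and the procedure cannot tell which one it faces (Appendix B). □

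Hence the main claim and the 63% claim are false as stated. Their proofs in [1] invoke premises that the statements omit. For the main claim, the relevant one is (F3), that clean training data gives better test accuracy than dirty data. Adding (F3) does not save that claim, as we show next.

Part (b) below fixes two details that [1] leaves open. Part (a) uses neither.

- **(C1)** AlgIA scans single attributes in schema order.
- **(C2)** If $\hat{\mathcal M}$ labels all of $\mathcal D_k$ correctly, the boosting step of AlgIA has no mistakes to fit and leaves the predictions unchanged.

**Theorem 3:** *Take model* LR*, training set $\mathcal D=\mathcal B^-$ with $n\ge1$, and test set $\mathcal B^+$. Each repair strictly increases accuracy, from $1/(n+2)$ with no repair to $1$ with all $n$. Yet CR4ML with $\mathcal A_\alpha$ returns $\mathcal D$ unchanged, with a model of accuracy $1/(n+2)$:*

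*(a) with probability at least $(1-\alpha)^n$, whatever the critic selects; and*

*(b) always, even for $\alpha=1$, if the critic runs AlgIA and AlgIT under (C1) and (C2).* □

**Proof sketch:** In (a), all attempts in the first round may fail. In (b), $\hat{\mathcal M}$ fits the dirty data perfectly, so the critic sees nothing to gain (Appendix C). □

*Remark about Theorem 3.* The proof in [1, App. H] has two gaps. Step (S1) shrinks the error rate by a fixed factor in every round, although the critic may select no error and one idle round ends the run. Step (S3) passes from a lower training loss to a strictly higher test accuracy, which does not follow.

### B. Termination and Conditional Improvement

Let $\mathcal D$ now be any dataset with $m$ cells, $N$ of them erroneous. The model, the creator and the critic are arbitrary.

**Termination.** The following is part (a) of the main claim. By Theorem 3, the "cleaned" dataset returned need not be error-free.

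**Theorem 4:** *Under (H1) and (H2) with any $\alpha>0$, the expected number of non-idle rounds is at most $2m/\alpha$. In particular, CR4ML terminates with probability $1$.* □

**Proof sketch:** A cell switches between correct and erroneous at most twice. The expected number of switches is at least $\alpha$ times the expected number of non-idle rounds (Appendix D). □

**Improvement.** For $r\ge1$, let CR4ML$_r$ stop only after $r$ consecutive idle rounds, and then train $\mathcal M$ from scratch on the current data. Consider three more hypotheses.

- **(H3)** The CR method never changes a correct cell. This implies (H2).
- **(H4)** In a round that starts with an error, some erroneous cell is submitted with probability at least $p>0$, conditionally on the earlier rounds.
- **(H5)** $\mathsf{acc}(\mathcal M,\mathcal D^*)>\mathsf{acc}(\mathcal M,\mathcal D)$.

Here (H3) and (H4) spell out what step (S1) of [1] uses implicitly, and (H5) is a version of (F3).

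**Theorem 5:** *Under (H1) with $\alpha>0$, (H3) and (H4), CR4ML$_r$ terminates with probability $1$, and*

$$\Pr[\mathcal D_{\mathsf{clean}}=\mathcal D^*]\ \ge\ 1-N(1-\alpha p)^r.$$

*If (H5) also holds, then $\mathsf{acc}(\mathcal M,\mathcal D_{\mathsf{clean}})>\mathsf{acc}(\mathcal M,\mathcal D)$ with at least this probability.* □

**Proof sketch:** To stop with errors left, the run must stall for $r$ rounds at one of $N$ possible error counts (Appendix E). □

*Remark about Theorem 5.* (1) For $N\ge1$ and $0<\varepsilon<1$, taking $r\ge\ln(N/\varepsilon)/(\alpha p)$ makes the failure probability at most $\varepsilon$.

(2) The bound is attained for $N=1$. Take the instance of Theorem 3 with $n=1$, and a critic that submits the error independently with probability $p$ in each round.

(3) The link between clean data and accuracy is assumed in (H5), not derived. Theorem 2 shows that some assumption about the test set is unavoidable.

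(4) We do not claim (H4) for AlgIA and AlgIT, and it fails in Theorem 3(b). One can enforce it by submitting all cells with probability $p$ in each round, at the cost of selectivity.

## V. Related Work

Earlier work falls into three groups.

**Guarantees for cleaning.** The framework, the problems and the claims studied here are those of Fan et al. [1]. We know of no other proofs of their theorems. ActiveClean [2] proves convergence of SGD for convex losses when records are sampled with positive probability and cleaned correctly. It also observes that partial cleaning can harm a model. CleanML [3] finds empirically that cleaning need not help.

Hypothesis (H4) plays the role of the sampling condition in [2]. Unlike [2], Theorems 4 and 5 concern the data rather than the model parameters, and they allow repairs to fail.

**Hardness of editing training data.** NP-hardness is known for minimal repairs of missing values [4], for label changes that flip a prediction of a linear classifier [5], and for choosing a training subset that corrects a classifier trained by SGD [6]. As we recall it, [6] already uses reductions of the subset-sum type. Wu et al. [7] analyze logistic regression with a corrupted example orthogonal to all others.

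We claim neither device as new. Our simplification is to put all errors on a diagonal, which makes attribute and tuple selection coincide and makes the trained model explicit.

**Proof techniques.** Theorem 2 is a small no-free-lunch argument in the style of Wolpert [8]. The proofs of Theorems 4 and 5 are standard drift and level arguments (see, e.g., [9]), written out in full.

## VI. Conclusion

The guarantee of strict improvement for CR4ML is false as stated, and so is the 63% bound. Termination for $\alpha$-accurate CR and both hardness results have short elementary proofs. Improvement holds with high probability for a patient variant, under (H1) and (H3)–(H5).

That variant ends up cleaning everything. We leave open which checkable conditions guarantee that *selective* cleaning helps.

## References

[1] W. Fan, X. Han, H. Khan, W. Ren, Y. Wang, M. Xie, and Z. Xu, "Conflict resolution for improving ML accuracy," full version, https://github.com/HatsuneHan/CR4ML-ICDE26.

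[2] S. Krishnan, J. Wang, E. Wu, M. J. Franklin, and K. Goldberg, "ActiveClean: Interactive data cleaning while learning convex loss models," arXiv:1601.03797, 2016.

[3] P. Li, X. Rao, J. Blase, Y. Zhang, X. Chu, and C. Zhang, "CleanML: A study for evaluating the impact of data cleaning on ML classification tasks," in *ICDE*, 2021.

[4] C. Zhen, Prayoga, N. Aryal, A. Termehchy, G. Biwer, and L. Alzamil, "Learning over dirty data with minimal repairs," arXiv:2503.13921, 2025.

[5] "On robustness of linear classifiers to targeted data poisoning," arXiv:2511.12722, 2025.

[6] Z. Guo, P. Chen, Y. Fu, and D. Miao, "Data debugging is NP-hard for classifiers trained with SGD," arXiv:2408.01365, 2024 (cited from memory).

[7] W. Wu, L. Flokas, E. Wu, and J. Wang, "Complaint-driven training data debugging for Query 2.0," in *SIGMOD*, 2020; arXiv:2004.05722.

[8] D. H. Wolpert, "The lack of a priori distinctions between learning algorithms," *Neural Computation*, vol. 8, no. 7, 1996.

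[9] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artificial Intelligence*, vol. 127, no. 1, 2001.

[10] M. Garey and D. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

## Appendix

### A. Proof of Theorem 1

**Proof:** PARTITION asks, given positive integers $a_1,\dots,a_n$, whether $\sum_i z_ia_i=0$ for some signs $z_1,\dots,z_n$. It is NP-complete [10]. Put $a=(0,a_1,\dots,a_n)$. Use the training set $\mathcal B^-$ and the validation set

$$\{(2a+e_0,\,+1),\ (2a-e_0,\,-1)\}.$$

Both can be built in polynomial time. Whether we clean attributes or tuples, the reachable training sets are exactly the tables $\mathcal B(z)$.

By Lemma 1(a), LR trained on $\mathcal B(z)$ labels the two validation tuples with the signs of $2z\cdot a+1$ and $2z\cdot a-1$. If $z\cdot a=0$, both are right and the accuracy is $1$. Otherwise $|2z\cdot a|\ge2$, so the signs agree and the accuracy is $1/3$ by (1).

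Before cleaning, $z\cdot a=-\sum_ia_i\ne0$. So a gain of $2/3$ is possible if and only if the PARTITION instance has a solution. □

*Remark.* With more validation tuples, values in $\{0,\pm1,\pm2\}$ suffice. Take a 3SAT formula with three distinct variables per clause [10], and read $z_i=1$ as "$x_i$ is true". For each clause, form $v$ from $2e_0$ by adding $e_i$ for each literal $x_i$ and $-e_i$ for each literal $\neg x_i$. Validate on all the tuples $(v,+1)$ and $(-v,-1)$. A clause with $j$ true literals has $z\cdot v=2j-1$, so the accuracy is $1$ exactly when $z$ satisfies the formula. Let $\delta$ be $1$ minus the initial accuracy.

### B. Proof of Theorem 2

**Proof:** Let $u=(1,1,-1)$ and $v=(1,-1,1)$. Consider the test sets

$$\mathcal E_1=\{(u,+1),(v,-1)\},\qquad \mathcal E_2=\{(u,-1),(v,+1)\}.$$

Lemma 1(a) and (1) give the following values, which prove (a) for both sets.

| tuple cleaned | $z$ | $z\cdot u$ | $z\cdot v$ | accuracy on $\mathcal E_1$ | accuracy on $\mathcal E_2$ |
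|---|---|---|---|---|---|
| none | $(1,-1,-1)$ | 1 | 1 | 1/3 | 1/3 |
| $t_1$ | $(1,1,-1)$ | 3 | −1 | 1 | 0 |
| $t_2$ | $(1,-1,1)$ | −1 | 3 | 0 | 1 |

The distribution of the returned classifier does not depend on the test set. Let $Y_j$ be its accuracy on $\mathcal E_j$. By (1), $(Y_1,Y_2)$ is $(1,0)$, $(0,1)$ or $(1/3,1/3)$. Thus $Y_1+Y_2\le1$, and $\mathbb E[Y_j]\le1/2$ for some $j$. For this $j$,

$$\Pr[Y_j>1/3]=\Pr[Y_j=1]\le\mathbb E[Y_j]\le1/2.\qquad\square$$

### C. Proof of Theorem 3

**Proof:** The test tuples lie on the coordinate axes, so predictions depend only on the signs of the weights. If these signs are $z$, the negative test tuple is labeled correctly, and $(e_i,+1)$ is labeled correctly exactly when $z_i=1$. By Lemma 1, the accuracy after $j$ repairs is therefore

$$\frac12\left(\frac{2j}{n+j}+\frac{2}{n-j+2}\right).$$

This increases strictly from $1/(n+2)$ at $j=0$ to $1$ at $j=n$.

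Suppose that round $0$ is idle. Then CR4ML returns $\mathcal D$. Its model has been trained only on tuples of $\mathcal D$, and finally on all of them, so it has accuracy $1/(n+2)$ by Lemma 1(b). It remains to bound the probability that round $0$ is idle.

*(a)* At most $n$ erroneous cells are submitted. Each stays unchanged independently with probability $1-\alpha$, and no other cell can change.

*(b)* By Lemma 1(b), $\hat{\mathcal M}$ labels every tuple of $\mathcal D$ correctly. So no model scores higher on $\mathcal C_0\subseteq\mathcal D$. AlgIT selects a tuple only on a strict gain over $\hat{\mathcal M}$ [1, Fig. 4, line 8], and hence selects none.

By (C2), all candidates of AlgIA tie. It replaces its current choice only on a strict gain [1, Fig. 3, line 7], so by (C1) it returns $\{A_0\}$ or $\emptyset$. Since $A_0$ contains no error, the round is idle. □

### D. Proof of Theorem 4

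**Proof:** Call it a *switch* when a cell goes from correct to erroneous or back. By (H2), each cell switches at most twice. Let $X_k$ be the number of switches in round $k$, and let $I_k$ be the indicator that round $k$ is non-idle. Set both to $0$ if the round is not executed.

Condition on the history $\mathcal H$ just before step 3 of round $k$. If an erroneous cell is submitted, (H1) gives $\mathbb E[X_k\mid\mathcal H]\ge\alpha\ge\alpha\,\mathbb E[I_k\mid\mathcal H]$. If none is submitted, every change is a switch, so $X_k\ge I_k$. Taking expectations and summing over $k$,

$$\alpha\,\mathbb E\Big[\sum_kI_k\Big]\le\mathbb E\Big[\sum_kX_k\Big]\le2m.$$

So with probability $1$ only finitely many rounds are non-idle, and CR4ML stops. □

*Remark.* We have followed [1, Fig. 8, line 15], where step 3 is a new call to the CR method. An implementation might instead commit fixes that AlgIA and AlgIT computed while selecting. This affects neither termination nor the counterexamples.

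A round then makes at most $3m$ attempts. By (H1), all those on erroneous cells succeed with conditional probability at least $\alpha^{3m}$, in which case the round contains a switch or is the last. At most $2m+1$ rounds are of this kind, so the expected number of rounds is at most $(2m+1)/\alpha^{3m}$. Theorem 3(a) holds with $(1-\alpha)^{3n}$, and Theorems 2 and 3(b) are unchanged.

### E. Proof of Theorem 5

**Proof:** The bound in Appendix D does not use the stopping rule. So the number $K$ of non-idle rounds is finite with probability $1$, and CR4ML$_r$ stops within $r(K+1)$ rounds.

By (H3), the number of errors never increases. By (H1) and (H4), a round that starts with an error lowers this number with probability at least $\alpha p$, conditionally on the earlier rounds.

Fix $j\in\{1,\dots,N\}$. If the run stops with exactly $j$ errors, then the first round that starts with $j$ errors and the next $r-1$ rounds are all executed, and none of them lowers the count. This has probability at most $(1-\alpha p)^r$. Summing over $j$ gives

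$$\Pr[\mathcal D_{\mathsf{clean}}\ne\mathcal D^*]\le N(1-\alpha p)^r.$$

When $\mathcal D_{\mathsf{clean}}=\mathcal D^*$, the final model is trained from scratch on $\mathcal D^*$, and (H5) gives the strict inequality. □
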